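# The Capacity of Softmax Attention over Pixels and Valiant's Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention bottleneck needs no extra parameters as the number $L$ of image patches grows. Does its ability to overfit also stay small? For hard attention the VC dimension is logarithmic in $L$, while the available bounds for softmax attention are polynomial. We show that closing this gap in the expected way would settle the central problem of algebraic complexity.

Take one softmax layer that selects the patch receiving the most attention. Give it three-dimensional queries and keys, and train only its temperature. If its VC dimension is $O(\log L)$, then an explicit family in VNP requires arithmetic circuits of exponential size. Even the bound $o((\log L/\log\log L)^2)$ implies $\mathrm{VP}\ne\mathrm{VNP}$. In the other direction, Koiran's real $\tau$-conjecture implies the logarithmic bound.

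This difficulty is confined to extremely small margins. With $p$ parameters and no bound on weights or inputs, the capacity at margin $\gamma$ is unconditionally $O(p\log(L+\log(1/\gamma)))$. This is tight for $2^{-\mathrm{poly}(L)}\le\gamma\le 1/(4L)$. We extend the upper bound and the barrier to deep Transformers.

## 1 Introduction

A reinforcement learning (RL) agent that acts from images can come to rely on details unrelated to its task, a failure known as observational overfitting [18]. *Attention bottlenecks* counter this by scoring the patches of an image and passing only the best few to the controller. In the agent of Tang, Nguyen and Ha [19], each patch distributes one vote by a softmax, and the patches with the most votes are kept.

Choromanski et al. [5] made such rankings scalable with *Implicit Attention for Pixels* (IAP). They raised the number of patches from 529 to 19200, also ran attention on single pixels, and observed that finer patches performed better under distractions. This raises a basic statistical question: **how does the capacity of softmax attention grow with the number of patches?**

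The natural guess is $\log L$. That is the answer for hard attention [25], and the same growth bound holds for the ReLU kernel of IAP by standard results on piecewise polynomial models [10]. For softmax, the general theory of exponential networks [11] gives only a polynomial in $L$.

In this paper we explain the gap. Vote totals are sums of ratios, and we show that cancellations among these ratios let a single layer evaluate the sign of a depth-four arithmetic circuit. The circuit is stored in the image, and its input is the temperature. As a consequence, the following statement implies $\mathrm{VP}\neq\mathrm{VNP}$:

> As the temperature varies, the patch with the most votes changes at most polynomially many times.

In addition, we prove the logarithmic guess whenever decisions are separated by a margin of polynomially many bits.

Our contributions are of two kinds. **Exact capacity:** a logarithmic bound for one layer with one parameter implies exponential circuit lower bounds, and it follows from the real $\tau$-conjecture (Theorem 4.4). For deep Transformers, any polylogarithmic bound whose exponent is independent of depth implies $\mathrm{VP}\ne\mathrm{VNP}$. A corresponding barrier holds for classical sigmoid networks (Theorem 5.2). **Capacity with a margin:** we give tight, norm-free bounds for patch ranking (Theorem 4.3), and a bound for deep Transformers that is doubly logarithmic in norms and margins (Theorem 5.1).

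We do not determine the exact VC dimension. We prove that confirming its expected value requires proving Valiant's conjecture.

## 2 Related Work

Norm-based generalization bounds for attention depend on $L$ logarithmically [8] or not at all [22]. They grow polynomially with the norms and the inverse margin, so they deteriorate as attention becomes sharp. Discretizing the parameters gives logarithmic dependence on these quantities. Our dependence is doubly logarithmic, and for one layer the norms disappear.

Yang, Srebro and Li [25] characterize the VC dimension of hard-attention Transformers, using the fact that their outputs are piecewise polynomial in the parameters. Dooley et al. [7] study VC-type dimensions of real-valued Transformers. Their linear lower bound on the *split* VC dimension treats part of the input as parameters, whereas we vary the weights.

A similar gap has existed for feedforward networks since the 1990s. At fixed depth, ReLU networks with $W$ weights have VC dimension $O(W\log W)$ [3]. The bound of Karpinski and Macintyre [11] for sigmoid networks is $O(W^4)$.

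Koiran [12] introduced the route from real roots of sums of products of sparse polynomials to circuit lower bounds. It rests on depth reduction [1, 13, 20]. The passage to sums of powers appears in [14]. Using a strongly log-concave polynomial as the hard instance is due to Tavenas; see [9]. We use all three ideas. Extracting powers from small perturbations is familiar from approximation theory [16] and border complexity [15]. The new step is to realize these computations in one softmax layer of fixed dimension, where every exponential has coefficient one and every row casts one vote, and to obtain shattering from them.

Our upper bounds combine Warren's theorem [10, 24] with polynomial and rational approximation [17, 21]. The argument for quantized inputs follows Bartlett and Williamson [4].

## 3 Softmax Attention for Ranking Patches

### 3.1 Patch Ranking: Preliminaries

An image is a list of tokens $\mathbf x_1,\dots,\mathbf x_L\in\mathbb R^c$, with position encodings already added. The parameters are $\mathbf W_Q,\mathbf W_K\in\mathbb R^{c\times d_{QK}}$, so there are $p=2cd_{QK}$ of them. The logits are
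$$a_{ij}=\langle\mathbf W_Q^\top\mathbf x_i,\mathbf W_K^\top\mathbf x_j\rangle .$$
We consider two scores. Throughout, $\log$ has base 2.

**Voting:** As in [19] and in Transformers, each row is normalized:
$$r_j=\frac1L\sum_{i=1}^L\frac{e^{a_{ij}}}{\sum_k e^{a_{ik}}}.$$

**IAP-rank:** The softmax version of IAP-rank [5] approximates, by random features [6], the column sums without row normalization. We divide these by their total, which preserves the ranking:
$$r_j=\frac{\sum_i e^{a_{ij}}}{\sum_{i,k}e^{a_{ik}}}.$$

Fix $1\le l<L$. A set $\mathcal P$ of $l$ patches is *selected with margin* $\gamma\ge0$ if $r_j-r_k>\gamma$ for all $j\in\mathcal P$ and $k\notin\mathcal P$. For $l=1$ and $\gamma=0$, we call the selected patch the *winner*.

### 3.2 Patch Ranking: the Temperature Family

The *temperature family* has $l=1$, tokens $\mathbf x_i=(\mathbf q_i,\mathbf k_i)\in\mathbb R^3\times\mathbb R^3$, and logits
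$$a_{ij}=\beta\langle\mathbf q_i,\mathbf k_j\rangle .$$
Its only parameter is the inverse temperature $\beta>0$. It is a subfamily of the full model whenever $c\ge6$ and $d_{QK}\ge3$.

An image has $N$ *winner changes* if there are $\beta_0<\dots<\beta_N$, each with a winner, such that consecutive winners differ.

### 3.3 Arithmetic Circuits

Circuits use addition, multiplication and arbitrary real constants. Their size includes the input gates. The class VP consists of polynomial families whose degree and circuit size are polynomially bounded. Summing a VP family over all Boolean values of some of its variables gives a VNP family. Valiant's conjecture [23] is that $\mathrm{VP}\ne\mathrm{VNP}$, or equivalently that the permanent has no polynomial-size circuits.

Write $i_0,\dots,i_{n-1}$ for the binary digits of $i$. Let $S_n$ be the least size of a circuit for
$$P_n(y_0,\dots,y_{n-1})=\sum_{i=0}^{2^n-1}4^{-i^2}\prod_{j=0}^{n-1}y_j^{\,i_j}.$$
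This multilinear family is in VNP, since its summand equals
$$\prod_{j,k}\Big(1+\big(4^{-2^{j+k}}-1\big)i_ji_k\Big)\prod_j(1-i_j+i_jy_j).$$

The *real $\tau$-conjecture* [12] concerns nonzero real polynomials $\sum_{i=1}^k\prod_{j=1}^m f_{ij}(x)$ in which each $f_{ij}$ has at most $t$ monomials. It asserts that they have at most $(2kmt)^{O(1)}$ distinct real roots.

## 4 The Theory of Capacity for Attention over Pixels

We begin with the notion of capacity and the construction behind our lower bounds.

**Definition 4.1.** Take $n$ images, each with a marked patch. They are *$\gamma$-shattered* if, for every subset of these images, some parameter value has the following two properties:

- every image has a set selected with margin $\gamma$;
- the marked patch is selected in exactly the images of the subset.

The capacity $\mathrm{cap}_\gamma(L)$ is the supremum of such $n$. We write $v(L)$ for $\mathrm{cap}_0(L)$ in the temperature family with voting scores.

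Thus $\mathrm{cap}_0$ is the VC dimension with ties excluded, and lower bounds on it hold under any tie-breaking rule. In general $\mathrm{cap}_\gamma$ is the VC dimension of a partial concept class, and it governs the sample complexity of learning that class [2].

**Lemma 4.2 (voting evaluates sums of powers).** *Let $\Lambda\subset\mathbb R$ have $t\ge1$ elements, let $R,h\ge1$ be integers, and let*
$$F(\beta)=\sum_{i=1}^Rw_if_i(\beta)^h,\qquad f_i(\beta)=\sum_{a\in\Lambda}c_{ia}e^{a\beta},$$
*with real coefficients. Let $\mathcal B\subset(0,\infty)$ be a finite set on which $F$ has no zero. For every $L\ge2+Rh(h+1)t$ there is an image in the temperature family such that, for every $\beta\in\mathcal B$, the voting winner is patch 1 if $F(\beta)>0$ and patch 2 if $F(\beta)<0$.*

The expansion of $F$ can have exponentially many terms, although the image has polynomial size. The margins in this construction are tiny. The next theorem shows that superlogarithmic capacity can arise only at such margins.

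**Theorem 4.3 (capacity with a margin).** *Let $L\ge4$, and place no bound on the weights.*

*(a) For either score, any $l$, arbitrary real tokens and $0<\gamma\le1$,*
$$\mathrm{cap}_\gamma(L)=O\big(p\log(L+\log(1/\gamma))\big).$$

*(b) For voting with $l=1$, $c\ge2$, $d_{QK}\le c$ and $\gamma\le1/(4L)$,*
$$\mathrm{cap}_\gamma(L)\ge\frac p{12}\lfloor\log(L/2)\rfloor .$$
*Moreover, $v(L)\ge\lfloor\log(L/2)\rfloor$.*

*(c) For either score and tokens in $2^{-B}\mathbb Z^c\cap[-1,1]^c$, we have $\mathrm{cap}_0(L)=O(c^2(B+\log(cL)))$.*

Our main result concerns removing the margin from part (a).

**Theorem 4.4 (exact capacity and circuit lower bounds).**

*(a) There is an absolute constant $C$ such that, for all integers $n\ge2$ and $1\le s\le n$,*
$$\log L\ge C\Big(\frac ns\log S_n+s\log\frac{2n}s\Big)\quad\Longrightarrow\quad v(L)\ge n .$$

*(b) If $v(L)=O(\log L)$, then $S_n=2^{\Omega(n)}$. If $\mathrm{VP}=\mathrm{VNP}$, then*
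$$v(L)=\Omega\big((\log L/\log\log L)^2\big).$$

*(c) The real $\tau$-conjecture implies that every image has at most $L^{O(1)}$ winner changes under voting. That bound in turn implies $v(L)=\Theta(\log L)$.*

*(d) With IAP-rank scores, the temperature family has at most $L^3$ winner changes and capacity $O(\log L)$, unconditionally.*

Parts (b) and (d) locate the difficulty in the row normalization, which IAP-rank omits.

Parts (a) and (b) also apply to an ordinary attention layer followed by mean pooling. Give patches 1 and 2 the values $+1$ and $-1$, and all other patches the value $0$. The pooled output is then $r_1-r_2$.

## 5 Deep Transformers and Sigmoid Networks

### 5.1 Polynomially Many Bits

A *softmax network* of size $N\ge2$ and depth $D\le N$ is a computation on $N$ real values. These include the inputs and $p$ parameters. Every other value is obtained from earlier layers by one of the following gates:

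- an affine combination with fixed coefficients;
- a product of two values;
- a ReLU;
- the map $z\mapsto(\epsilon+|z|)^{-1/2}$, used in layer normalization;
- one coordinate of the softmax of a list of values.

An evaluation has *precision* $b\ge1$ if all values and fixed constants have magnitude at most $2^b$, while the output and every $\epsilon>0$ have magnitude at least $2^{-b}$. The parameters remain real numbers.

**Theorem 5.1.** *If evaluations of precision $b$ realize every sign pattern on $n$ inputs, then $n=O(pD\log(Nb))$.*

A Transformer with $D$ layers and width $w$ is a softmax network of depth $O(D)$ and size $(DwL)^{O(1)}$. For $b=(DwL)^{O(1)}$, its capacity is therefore $O(pD\log(DwL))$. This range allows exponentially large weights and exponentially small margins.

### 5.2 Exact Arithmetic

**Theorem 5.2.** *If $\mathrm{VP}=\mathrm{VNP}$, then the following hold for every integer $K\ge1$.*

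*(a) Some fixed softmax Transformer with one trainable parameter has VC dimension at least $(\log L)^K$ on inputs of $L$ real tokens, for all large $L$.*

*(b) For all large $W$, some feedforward sigmoid network of depth $O(K)$ with at most $W$ weights has VC dimension at least $W(\log W)^K$.*

Hence any bound $C(\text{architecture})\cdot(\log L)^K$ for all softmax Transformers would prove Valiant's conjecture. So would any bound $C(\text{depth})\cdot W(\log W)^K$ for all sigmoid networks.

## 6 Conclusion

At every margin of polynomially many bits, the capacity of softmax attention grows only logarithmically with the number of patches. This supports the move to pixel-level attention in [5]. Without a margin, the same statement implies exponential arithmetic circuit lower bounds, already for one layer and one parameter.

One case is covered by neither result: IAP-rank scores with all weights trained, arbitrary real tokens and no margin. It is a question about sparse exponential sums in several variables, and we leave it open.

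## References

[1] M. Agrawal, V. Vinay. Arithmetic circuits: a chasm at depth four. FOCS, 2008.

[2] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[3] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

[4] P. Bartlett, R. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. Neural Computation, 1996.

[5] K. Choromanski et al. Unlocking pixels for reinforcement learning via implicit attention. arXiv:2102.04353, 2021.

[6] K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.

[7] G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay. VC dimension and expressivity of real-valued Transformers. arXiv:2609.31999, 2026.

[8] B. Edelman, S. Goel, S. Kakade, C. Zhang. Inductive biases and variable creation in self-attention mechanisms. ICML, 2022.

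[9] I. García-Marco, P. Koiran, S. Tavenas. Log-concavity and lower bounds for arithmetic circuits. MFCS, 2015.

[10] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

[11] M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. JCSS, 1997.

[12] P. Koiran. Shallow circuits with high-powered inputs. ICS, 2011.

[13] P. Koiran. Arithmetic circuits: the chasm at depth four gets wider. Theoretical Computer Science, 2012.

[14] P. Koiran, N. Portier, S. Tavenas. A Wronskian approach to the real τ-conjecture. Journal of Symbolic Computation, 2015.

[15] M. Kumar. On the power of border of depth-3 arithmetic circuits. ACM Transactions on Computation Theory, 2020.

[16] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.

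[17] D. Newman. Rational approximation to $|x|$. Michigan Mathematical Journal, 1964.

[18] X. Song, Y. Jiang, S. Tu, Y. Du, B. Neyshabur. Observational overfitting in reinforcement learning. ICLR, 2020.

[19] Y. Tang, D. Nguyen, D. Ha. Neuroevolution of self-interpretable agents. GECCO, 2020.

[20] S. Tavenas. Improved bounds for reduction to depth 4 and depth 3. Information and Computation, 2015.

[21] M. Telgarsky. Neural networks and rational functions. ICML, 2017.

[22] J. Trauger, A. Tewari. Sequence length independent norm-based generalization bounds for Transformers. AISTATS, 2024.

[23] L. Valiant. Completeness classes in algebra. STOC, 1979.

[24] H. Warren. Lower bounds for approximation by nonlinear manifolds. Transactions of the AMS, 1968.

[25] C. Yang, N. Srebro, Z. Li. Tight sample complexity of Transformers. arXiv:2606.09731, 2026.

## A APPENDIX: The Capacity of Softmax Attention over Pixels and Valiant's Conjecture

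### A.1 Results Used

**Fact 1 (depth reduction [1, 13, 20]).** There is an absolute constant $C_0\ge1$ with the following property. Suppose a real polynomial of degree at most $n$ in $n\ge2$ variables has a circuit of size $S\ge n$. For every integer $1\le s\le n$, it is a sum of at most $S^{C_0n/s}$ products, each of at most $C_0n/s$ polynomials of degree at most $s$.

**Fact 2 (branching programs; see [13]).** If moreover $S=n^{O(1)}$, the polynomial is an entry of a product of $O(n)$ square matrices of order $2^{O(\log^2n)}$ whose entries are affine forms.

**Fact 3 (Warren [24], in the form of [10]).** Any $M\ge p$ polynomials of degree at most $g\ge1$ in $p$ real variables realize at most $(8egM/p)^p$ sign vectors in $\{-,0,+\}^M$.

**Fact 4 (Newman [17]).** For $0<\delta<1/2$, some even rational function of degree $O(\log^2(1/\delta))$ is within $\delta$ of $|x|$ on $[-1,1]$.

We also use that $2^n\le(An/p)^{2p}$, with $A\ge2$, implies $n=O(p\log A)$.

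### A.2 Proofs

#### A.2.1 Proof of Lemma 4.2

Multiplying every $f_i$ by the same positive function preserves the sign of $F$. Using $e^{-A\beta}$ for large $A$, we may assume $\Lambda\subset(-\infty,0)$. We may also shrink all the $c_{ia}$ by a common positive factor.

**Step 1: producing coefficients.** The power-sum map
$$u\in\mathbb R^h\ \longmapsto\ \Big(\sum_ru_r^j\Big)_{j=1}^h$$
has a row-scaled Vandermonde matrix as its Jacobian. It is therefore locally invertible at $(1,2,\dots,h)$. For every sufficiently small real $\xi$, there is thus a vector $u(\xi)$ with
$$\sum_ru_r(\xi)=\sum_rr+\xi,\qquad\sum_ru_r(\xi)^j=\sum_rr^j\quad(2\le j\le h).$$
Taylor expansion as $\eta\to0^+$ gives
$$\sum_{r=1}^he^{\eta\beta u_r(\xi)}=\sum_{r=1}^he^{\eta\beta r}+\eta\beta\xi+O(\eta^{h+1}).\tag{1}$$
Shrink the coefficients so that $u(\nu c_{ia})$ is defined for all $0\le\nu\le h$. Only finitely many values of $\beta$ and $\xi$ will occur, so all error terms are uniform.

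**Step 2: producing powers.** Introduce a row $\rho=(i,\nu)$ for each $1\le i\le R$ and $0\le\nu\le h$. Assign to it the $ht$ numbers
$$\alpha=a+\eta\,u_r(\nu c_{ia}),\qquad a\in\Lambda,\quad1\le r\le h .$$
Set $Z_\rho(\beta)=2+\sum_\alpha e^{\alpha\beta}$, summing over these numbers. By (1),
$$Z_{(i,\nu)}=Z+\nu\eta\beta f_i(\beta)+O(\eta^{h+1}),\qquad Z=2+\sum_{a\in\Lambda}\sum_{r=1}^he^{(a+\eta r)\beta}.$$
The term $Z$ is common to all rows and has a finite positive limit as $\eta\to0$.

Put $\omega_{(i,\nu)}=w_i(-1)^\nu\binom h\nu$. We apply the partial fraction identity
$$\sum_{\nu=0}^h\frac{(-1)^\nu\binom h\nu}{Z+\nu y}=\frac{h!\,y^h}{\prod_{\nu=0}^h(Z+\nu y)}$$
with $y=\eta\beta f_i(\beta)$, and sum over $i$ with weights $w_i$. This gives
$$G(\beta):=\sum_\rho\frac{\omega_\rho}{Z_\rho(\beta)}=\frac{h!\,(\eta\beta)^h}{Z^{h+1}}F(\beta)+O(\eta^{h+1}).$$

Fix $\eta$ so small that all the numbers $\alpha$ are negative and $G$ has the sign of $F$ on $\mathcal B$. Then perturb the $\omega_\rho$ so that they are pairwise distinct and these signs are unchanged.

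**Step 3: the image.** Let $\epsilon>0$ and $M=1/\epsilon$. The query and key of a token can be chosen independently. Use one query $(1,\omega_\rho,\omega_\rho^2)$ for each $\rho$, and let all remaining queries be zero. Choose the keys as follows:

- patches 1 and 2 have keys $(0,\epsilon,0)$ and $(0,-\epsilon,0)$;
- each number $\alpha$ assigned to $\rho$ gives a key $(\alpha-M\omega_\rho^2,\ 2M\omega_\rho,\ -M)$;
- all remaining keys are $(-M,0,0)$.

This fits because $L\ge2+Rh(h+1)t$.

The query of $\rho'$ has inner product $\pm\epsilon\omega_{\rho'}$ with the first two keys. It has inner product $\alpha-M(\omega_\rho-\omega_{\rho'})^2$ with a key assigned to $\rho$, and $-M$ with the remaining keys. Hence, for $\beta\in\mathcal B$, the softmax denominator of row $\rho$ tends to $Z_\rho(\beta)$ as $\epsilon\to0$. Zero queries vote equally for all patches. Therefore
$$\frac{L(r_1-r_2)}{2\epsilon\beta}=\sum_\rho\frac{\sinh(\epsilon\beta\omega_\rho)}{\epsilon\beta\,(Z_\rho(\beta)+o(1))}\ \longrightarrow\ G(\beta).$$

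For small $\epsilon$, patches 1 and 2 have strictly larger logits than all other patches in every row $\rho$, because each $\alpha$ is negative. They thus have the two largest scores, and the sign of $F(\beta)$ decides between them. ∎

#### A.2.2 Proof of Theorem 4.3

**(a)** Suppose $n\ge p$ images are $\gamma$-shattered, and let $T=\ln(8L^2/\gamma)$. Partition parameter space by the signs of $a-a'$ and $a-a'-T$, over all ordered pairs of logits belonging to the same image. These are at most $2nL^4$ polynomials of degree at most two. By Fact 3, there are at most $(32enL^4/p)^p$ classes.

Call the logits in one denominator a *group*. A group is a row for voting and the whole matrix for IAP-rank. Within a class, each group has a fixed maximal logit $a^*$ and a fixed set of logits within $T$ of it.

Divide each numerator and denominator by $e^{a^*}$. Replace $e^{a-a^*}$ by zero if $a<a^*-T$. Otherwise replace it by its Taylor polynomial of degree $\kappa=\lceil e^2T\rceil$. Each term changes by at most $e^{-T}$, since
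$$\frac{T^{\kappa+1}}{(\kappa+1)!}\le\Big(\frac{eT}{\kappa+1}\Big)^{\kappa+1}\le e^{-T}.$$

Each numerator and denominator therefore changes by at most $\delta=\gamma/8$. The true denominators are at least 1 and the true ratios are at most 1. So each score changes by at most $2\delta/(1-\delta)\le\gamma/2$. A set selected with margin $\gamma$ is still selected by the approximate scores.

After clearing the positive denominators, comparing two approximate scores amounts to finding the sign of a polynomial of degree at most $2\kappa L$. There are at most $nL^2$ comparisons. Applying Fact 3 within each class gives
$$2^n\le(32enL^4/p)^p\,(16e\kappa nL^3/p)^p .$$
Thus $n=O(p\log(\kappa L))$, as claimed.

**(b)** First take scalar queries and keys, so that $a_{ij}=\beta q_ik_j$. Let $k_1=1$, $k_2=-1$, and $k_j=0$ for $j>2$. Then
$$L(r_1-r_2)=\sum_iH(\beta q_i),\qquad H(x)=\frac{2\sinh x}{2\cosh x+L-2}.$$
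The function $H$ is odd. For $x\ge0$ it satisfies $0\le H(x)\le x$ and $0\le1-H(x)\le Le^{-x}$.

Let $n=\lfloor\log(L/2)\rfloor$ and $\lambda=2L$. Take any signs $\chi_0,\dots,\chi_{2^n-1}\in\{\pm1\}$, and put $\chi_{-1}=0$. For each $0\le y<2^n$, use $|\chi_y-\chi_{y-1}|$ queries of magnitude $\lambda^{-2y}$, with the sign of $\chi_y-\chi_{y-1}$. This uses fewer than $L$ queries. Set the rest to zero.

At $\beta=\lambda^{2z+1}$, a query with $y\le z$ contributes its sign and a query with $y>z$ contributes zero, each up to error $1/(2L)$. The sum telescopes, giving
$$|L(r_1-r_2)-\chi_z|<1/2 .$$
Also $r_j\le(r_1+r_2)/2$ for $j>2$, since $\cosh\ge1$. So $\chi_z$ determines the winner, with margin $1/(4L)$.

Taking $\chi_z=(-1)^{z_u}$ for $u=0,\dots,n-1$ gives $n$ shattered images. This proves the bound on $v(L)$.

For the full model, choose disjoint coordinate sets $U$ and $V$ with $|U|=\lceil c/2\rceil$ and $|V|=\min(d_{QK},\lfloor c/2\rfloor)$. The product $\mathbf W_Q\mathbf W_K^\top$ can be any matrix supported on $U\times V$. For each $(a,b)\in U\times V$, repeat the construction with tokens $q_i\mathbf e_a+k_i\mathbf e_b$. These images depend only on entry $(a,b)$. Hence $|U||V|n\ge pn/12$ images are shattered.

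**(c)** Use the $c^2$ variables $y_{ab}=\exp\big(4^{-B}(\mathbf W_Q\mathbf W_K^\top)_{ab}\big)$. After multiplication by the common factor $\prod y_{ab}^{4^B}$, each $e^{a_{ij}}$ is a monomial of degree at most $2c^24^B$. Each score comparison is then the sign of a polynomial of degree at most $2Lc^24^B$. Apply Fact 3 to these $nL^2$ comparisons. ∎

#### A.2.3 Proof of Theorem 4.4

**(a)** For $0\le u<n$, obtain $F_u(\beta)$ from $P_n$ by substituting
$$y_j=16^{2^j(\beta-1)}\quad(j\ne u),\qquad y_u=-16^{2^u(\beta-1)}.$$
For an integer $0\le z<2^n$,
$$F_u(z+1)=4^{z^2}\sum_{i=0}^{2^n-1}(-1)^{i_u}4^{-(i-z)^2}.$$
In the sum, the term $i=z$ has magnitude 1. The other terms total at most $2\sum_{k\ge1}4^{-k^2}<2/3$ in magnitude. Hence
$$\operatorname{sign}F_u(z+1)=(-1)^{z_u}.\tag{2}$$

Apply Fact 1 to $P_n$. Pad each product with ones so that it has exactly $h=\lceil C_0n/s\rceil$ factors. Then apply the polarization identity
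$$g_1\cdots g_h=\frac1{2^hh!}\sum_{\chi\in\{\pm1\}^h}\Big(\prod_j\chi_j\Big)\Big(\sum_j\chi_jg_j\Big)^h .$$
This writes $P_n$ as a linear combination of $R\le2^hS_n^{C_0n/s}$ powers, each an $h$-th power of a polynomial of degree at most $s$.

Our substitution turns each monomial into a constant times an exponential in $\beta$. So $F_u$ has the form required by Lemma 4.2, with
$$t\le\binom{n+s}s\le(2en/s)^s .$$
Since $S_n\ge n\ge2$, we get
$$\log\big(2+Rh(h+1)t\big)\le C\Big(\frac ns\log S_n+s\log\frac{2n}s\Big)$$
for an absolute constant $C$.

Apply the lemma to each $F_u$ with $\mathcal B=\{1,\dots,2^n\}$, and mark patch 1. By (2), patch 1 wins in image $u$ at $\beta=z+1$ exactly when $z_u=0$. The $n$ images are shattered.

**(b)** Suppose $v(L)\le K\log L$ for all large $L$. Fix $0<\epsilon<1$ with $2KC\epsilon\log(2/\epsilon)\le1/2$, and let $s=\lceil\epsilon n\rceil$. For large $n$, part (a) with the least admissible $L$ gives
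$$n\le K+\frac{KC}\epsilon\log S_n+\frac n2 .$$
Thus $\log S_n=\Omega(n)$.

If $\mathrm{VP}=\mathrm{VNP}$, then $S_n=n^{O(1)}$. With $s=\lceil\sqrt n\rceil$, part (a) gives $v(L)\ge n$ whenever $\log L\ge C'\sqrt n\log n$, for a constant $C'$. For large $L$, this holds with $n$ a small constant multiple of $(\log L/\log\log L)^2$.

**(c)** Take an image with $N$ winner changes. Replace the numbers $\langle\mathbf q_i,\mathbf k_j\rangle$ by nearby rationals, preserving the winners at the $N+1$ witnessing temperatures. The rank of this matrix plays no role below. Adding a common constant does not affect the scores, so we may write the entries as $b_{ij}/Q$ with integers $b_{ij}\ge0$ and $Q\ge1$.

With $x=e^{\beta/Q}$, the difference $r_j-r_k$ has the sign of
$$\sum_{i=1}^L\big(x^{b_{ij}}-x^{b_{ik}}\big)\prod_{i'\ne i}\Big(\sum_{j'=1}^Lx^{b_{i'j'}}\Big).$$
This is a sum of $L$ products of $L$ polynomials, each with at most $L$ monomials. Each winner change forces a sign change of one of these $\binom L2$ polynomials. The conjecture therefore gives $N=L^{O(1)}$.

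Now suppose that every image has at most $N$ winner changes and that $n$ images are shattered. Order the $2^n$ witnessing temperatures. Between consecutive ones, some image changes its winner, so $2^n-1\le nN$. A polynomial bound on $N$ thus gives $v(L)=O(\log L)$. The lower bound is Theorem 4.3(b).

**(d)** Here $r_j-r_k$ has the sign of a linear combination of at most $2L$ exponentials in $\beta$. Unless it vanishes identically, such a combination has fewer than $2L$ real zeros, by Rolle's theorem and induction. So there are at most $2L\binom L2\le L^3$ winner changes. The counting argument in (c) applies. ∎

#### A.2.4 Proof of Theorem 5.1

When its arguments lie in $[-2^{b+1},2^{b+1}]$, every gate is $\lambda$-Lipschitz in the maximum norm, for some $1\le\lambda\le N2^{O(b)}$. Put $\delta=2^{-b-1}(2\lambda)^{-D}$, so that $\log(1/\delta)=(Nb)^{O(1)}$. We approximate every gate on this cube, within $\delta$, by a rational function of degree $g=(Nb)^{O(1)}$ whose denominator has no zero there.

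Affine and product gates need no approximation. A rescaling of Fact 4 handles $|z|$ and ReLU. The approximant in Fact 4 is even, so it also yields a rational approximation of the square root. Composing these approximations at accuracy $\delta2^{-O(b)}$ and taking a reciprocal handles $(\epsilon+|z|)^{-1/2}$.

A softmax coordinate equals
$$\Big(1+\sum_{k\ne j}e^{z_k-z_j}\Big)^{-1}.$$
Clip every difference to $[-T,T]$, where $T=\ln(2N/\delta)$. If some difference exceeds $T$, both the original and clipped values lie in $[0,e^{-T}]$. Otherwise the denominators, which are at least 1, differ by at most $Ne^{-T}$. In both cases the error is at most $\delta/2$.

Approximate the clipping map $(|x+T|-|x-T|)/2$ within $\delta e^{-T-1}/(8N)$ using Fact 4. Approximate the exponential on $[-T-1,T+1]$ within $\delta/(8N)$ by a Taylor polynomial of degree $O(T)$. The denominator changes by at most $\delta/4$, so its reciprocal changes by at most $\delta/2$. The resulting degree is $(Nb)^{O(1)}$.

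Replace all gates by their approximations. On an evaluation of precision $b$, induction shows that the error after $j$ layers is at most $\delta(2\lambda)^j$. All arguments therefore stay in the cube. The final error is below $2^{-b}$, so the output keeps its sign.

Fix an input, and write the values computed so far as polynomials in the parameters over a common denominator. One more layer multiplies the degree bound by at most $Ng+1$. The output is thus a ratio of polynomials of degree $(Nb)^{O(D)}$, with a nonzero denominator at every evaluation of precision $b$. Its sign is that of the product of numerator and denominator. For $n\ge p$, Fact 3 gives
$$2^n\le\big((Nb)^{O(D)}n/p\big)^p,$$
and the theorem follows. ∎

#### A.2.5 Proof of Theorem 5.2

Assume $\mathrm{VP}=\mathrm{VNP}$. Put $\Delta=2K+2$ and $\sigma(x)=1/(1+e^{-x})$.

**Small sigmoid networks for $F_u$.** Apply Fact 2 to $P_n$. Multiply the matrices along a tree of depth $\Delta$ and fan-in $h=O(n^{1/\Delta})$, padding with identity matrices. Each entry at one level is a sum of $2^{O(h\log^2n)}$ products of $h$ entries from the previous level.

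Choose $\xi$ with $\sigma^{(h)}(\xi)\ne0$. The limits
$$x_1\cdots x_h=\lim_{\epsilon\to0}\frac1{\epsilon^h\sigma^{(h)}(\xi)}\sum_{I\subseteq[h]}(-1)^{h-|I|}\,\sigma\Big(\xi+\epsilon\sum_{j\in I}x_j\Big),$$
$$e^x=\lim_{M\to\infty}e^M\sigma(x-M)$$
hold uniformly on compact sets. Use the second for the substituted variables and the first for all products.

By (2), we obtain layered sigmoid networks $\mathcal N_0,\dots,\mathcal N_{n-1}$ with
$$\operatorname{sign}\mathcal N_u(z+1)=(-1)^{z_u}\qquad(0\le z<2^n).\tag{3}$$
Each has $\Delta+1$ hidden layers, a linear output without bias, and at most $E=2^{O(n^{1/\Delta}\log^2n)}$ weights.

**(a)** We encode $\mathcal N_u$ as an input to a fixed attention-only Transformer with residual connections.

Perturb $\mathcal N_u$, keeping (3), so that all edges between consecutive layers have nonzero weights. Write $\zeta_v$ for the pre-activation of unit $v$. Since $\sigma(x)=1-\sigma(-x)$, we may let each edge $e$ leaving a hidden unit $v$ carry $y_e=\sigma(\pm\zeta_v)$, with the sign chosen to make its weight $w_e$ positive. Each unit after the first hidden layer then satisfies
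$$\zeta_v=b_v+w_vm_v,\qquad w_v=\sum_{e\to v}w_e,\qquad m_v=\sum_{e\to v}\frac{w_e}{w_v}y_e .$$
For the first hidden layer, put $m_v=\beta$. In all cases, an edge leaving a hidden unit $v$ carries $y_e=\sigma(s_em_v+t_e)$ for constants $s_e,t_e$.

Use one token per such edge, one sink token, and padding tokens. Add an output token, regarded as an edge leaving the output unit. Label edges and units by distinct integers.

Each token has static coordinates, which are part of the input and may hold any real numbers. Each layer has its own static coordinates and writes to its own register, initially zero. One further register holds the trainable bias $\beta$. For each hidden layer we use two attention layers, with a large constant $M$ stored in the input.

*Activation.* An edge $e$ leaving a unit $v$ of this layer holds $m_v$ in a register. Give it query $(m_v,1,e,e^2)$, key $(s_e,\ t_e-Me^2,\ 2Me,\ -M)$ and value 1. Give the sink key 0 and value 0. Give all other tokens key $(0,-M,0,0)$ and value 0. As $M\to\infty$, token $e$ attends only to itself and the sink, and its output tends to $y_e$.

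*Averaging.* Give each edge leaving a unit $v$ of the next layer the query $(1,v,v^2)$. Give each edge $e$ entering a unit $v'$ of that layer the key $(\ln w_e-Mv'^2,\ 2Mv',\ -M)$. Give all other tokens the key $(-M,0,0)$. The values are the registers just written. As $M\to\infty$, the output for the query of $v$ tends to $m_v$.

All written registers stay in $[0,1]$, so the other tokens have no effect in the limit. At the output token, read $m_v+b_v/w_v$, where the second term is a static coordinate. For large $M$, this has the sign of $\mathcal N_u(\beta)$ at $\beta=1,\dots,2^n$.

All weight matrices merely select coordinates, so the Transformer depends only on $K$. By (3), it shatters $n$ inputs whenever $L\ge E+2$. For $n=\lceil(\log L)^K\rceil$ we have $E=L^{o(1)}$, which proves (a).

**(b)** Take $n=\lceil(\log W)^{K+1}\rceil$, so that $E=W^{o(1)}$, and let $J=\lfloor W/2\rfloor$. We shatter the $Jn$ inputs $(\mathbf x,\mathbf x')=(\mathbf e_j,\mathbf e_u)\in\mathbb R^J\times\mathbb R^n$.

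A first unit computes $\sigma(\epsilon\sum_j\beta_jx_j)$. The affine rescaling $(4/\epsilon)(\sigma(\epsilon\beta_j)-1/2)$ tends to $\beta_j$ as $\epsilon\to0$. Feed it to all the networks $\mathcal N_{u'}$ in parallel. Add $M(x'_{u'}-1)$ to the pre-activations in the last hidden layer of $\mathcal N_{u'}$, and sum the outputs.

As $\epsilon\to0$ and $M\to\infty$, the output on $(\mathbf e_j,\mathbf e_u)$ tends to $\mathcal N_u(\beta_j)$. By (3), choosing each $\beta_j\in\{1,\dots,2^n\}$ realizes every labeling. For large $W$, the network has $J+O(nE)\le W$ weights, and $Jn\ge W(\log W)^K$. ∎
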